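# OPTIMAL QUERY EXPONENTS FOR FIXED POINTS OF D.C. AND SOBOLEV MAPPINGS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the following problem:

(P) A continuous mapping $F$ of the cube $\Omega=[0,1]^n$ into itself and a tolerance $\varepsilon>0$ are given. Find $x\in\Omega$ with $|F(x)-x|\le\varepsilon$.

Tuy [16] proposed to treat (P) as the global minimization of the residual $|F(x)-x|$, by solving a sequence of one-dimensional sections of the problem. He stressed that his method can handle d.c. data (differences of convex functions) without knowing the convex functions themselves. He proved finite termination, but gave no bound on the number of sections.

We determine how this number must grow for the best possible method. Fix $n\ge2$. Let the components of $F$ be differences of *unknown* convex 1-Lipschitz functions, and let each query reveal $F$ on a flat of dimension $k\le n-2$. Put $c=n-k$. We show that the number of queries needed in the worst case is

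$$\varepsilon^{-\alpha+o(1)},\qquad \alpha=\min\Big\{c-1,\ \frac{nc}{n+c}\Big\}. \tag{1}$$

The upper bound is deterministic, and the lower bound holds for randomized algorithms as well. Only queries are counted, not arithmetic.

Thus $\alpha=n/2$ for point evaluations, against $n-1$ for general Lipschitz mappings [4]. For line sections and $n\ge4$ we get $\alpha=n(n-1)/(2n-1)$, against at least $n-1$ for every method that sees only the residual. The same arguments give the exact exponent of randomized algorithms on the Sobolev classes $W^r_p$ with $r$ an integer, $1\le p<\infty$ and $rp>n$.

## 2. BASIC ASSUMPTIONS

We work under the following assumptions.

(I) $F$ belongs to the class $\mathcal D$ of mappings $\Omega\to\Omega$ with $F_i=u_i-v_i$, where $u_i,v_i$ are convex and 1-Lipschitz. The functions $u_i,v_i$ are not available.

(II) A query names an affine subspace $A$ of dimension $k$, where $0\le k\le n-2$. The answer is the restriction of $F$ to $A\cap\Omega$, called a *section*.

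(III) The cost of an algorithm is the largest number of queries it makes. A randomized algorithm must succeed with probability at least $2/3$ for each $F$.

Norms are Euclidean, $\varepsilon$ is small, and implied constants may depend on $n$. Besides John's ellipsoid theorem and elementary degree theory, we use three known facts.

1) In a fixed cube of $R^d$, for $0<v\le1$, some set of $O(v^{-1}\log(2/v))$ points meets every convex subset of volume at least $v$. This is the theorem of Haussler and Welzl [10] applied to inscribed ellipsoids.

2) A convex body of volume $v$ in $R^n$ has a projection of volume at least $v^{c/n}$ on some $c$ of the coordinates (Loomis–Whitney).

3) The uniformly bounded convex 1-Lipschitz functions on $\Omega$ have an $\varepsilon$-net of cardinality $\exp O(\varepsilon^{-n/2})$ in the supremum norm (Bronshtein [3]).

## 3. THE METHOD

The two terms in (1) come from two algorithms. The first needs a finite family $\mathcal H$ of continuous mappings $\Omega\to\Omega$, one of which is uniformly within $\varepsilon/\sqrt n$ of $F$ in every coordinate.

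**Algorithm A.** Form the coordinatewise median of the members of $\mathcal H$. It maps $\Omega$ continuously into itself, so it has a fixed point $x$. Evaluate $F(x)$, and stop if $x$ solves (P). Otherwise delete every $H\in\mathcal H$ with $|H_i(x)-F_i(x)|>\varepsilon/\sqrt n$ for some $i$, and repeat.

LEMMA 1. *Algorithm A stops after at most $1+\log_2|\mathcal H|$ evaluations.*

Proof. If $x$ is not a solution, then $|F_i(x)-x_i|>\varepsilon/\sqrt n$ for some $i$. Since $x_i$ is a median of the numbers $H_i(x)$, at least half of the family is deleted. The member close to $F$ is never deleted.

Remark 1. This is the halving rule of learning theory [13]. Its use for search problems that always have a solution goes back at least to [12]; see [6] for contractions. Our task will be to make $\mathcal H$ small.

The second algorithm is a form of the classical bisection by degree (cf. [4, 11]). It maintains a box on whose interior, relative to $\Omega$, the fixed point index of $F$ is nonzero. The first box is $\Omega$.

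**Algorithm B.** Cut the box across the longest of its first $c$ sides, within the middle third of that side. By means of queries, approximate $F$ within $\varepsilon/4$ on the cut. Choose a continuous $\widetilde F:\Omega\to\Omega$ within $\varepsilon/4$ of all approximations obtained so far. If $|\widetilde F(x)-x|\le\varepsilon/2$ at a point of some cut, return that point. Otherwise keep a part on which $\widetilde F$ has nonzero index, and repeat.

LEMMA 2. *If $F$ satisfies a fixed Hölder condition, then $O(\log(1/\varepsilon))$ steps of Algorithm B and one further section solve (P).*

Proof. On the cuts $|F-\widetilde F|\le\varepsilon/2$, so a returned point is a solution. If none is returned, the linear homotopy from $F$ to $\widetilde F$ has no fixed point on the cuts, and the two indices agree on each part. Hence the box always contains a fixed point $x^*$ of $F$.

After $O(\log(1/\varepsilon))$ steps its first $c$ sides are shorter than any prescribed power of $\varepsilon$. A section through the box parallel to the last $k$ axes then passes close enough to $x^*$ to contain a solution.

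## 4. CONVERGENCE

We begin with a covering lemma. Let $U$ be the sum of $|x|^2$ and a convex function on $R^n$ with Lipschitz constant $O(1)$. Define the symmetric convex body

$$E(x)=\{h:\ U(x+h)+U(x-h)-2U(x)\le\varepsilon\}.$$

It lies in the ball of radius $\sqrt\varepsilon$. If $U$ is written as a sum of convex functions, each summand is within $\varepsilon$ of an affine function on $x+E(x)$.

These bodies are analogues of Macbeath regions. The idea of counting the small ones by duality is taken from [1].

LEMMA 3. *For $\varepsilon^n\le v\le1$, the set $X=\{x\in\Omega:\operatorname{vol}E(x)\le v\}$ is covered by $O(v\varepsilon^{-n}\log(1/\varepsilon))$ ellipsoids, each contained in a set $x+E(x)$.*

Proof. Let $U^*$ be the conjugate of $U$, and put

$$\Gamma(x,q)=U(x)+U^*(q)-\langle x,q\rangle\ge0,\qquad S_x=\{q:\Gamma(x,q)\le\varepsilon\}.$$

For $x\in\Omega$ the convex bodies $S_x$ lie in a fixed cube. The support function of $S_x$ at $h$ is $\inf_{t>0}(U(x+th)-U(x)+\varepsilon)/t$.

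Let $h\notin E(x)$ and $q_0\in\partial U(x)$. After a possible change of the sign of $h$, we have $U(x+h)-U(x)-\langle q_0,h\rangle>\varepsilon/2$. Treating $t\le1$ and $t\ge1$ separately, we see that the infimum exceeds $\langle q_0,h\rangle+\varepsilon/2$. So $\langle\cdot,h\rangle$ varies by more than $\varepsilon/2$ on $S_x$.

Choose a centered ellipsoid $B_x$ with $q_x+B_x\subset S_x\subset q_x+nB_x$. With $^\circ$ denoting the polar, we have shown that

$$E(x)\supset\frac{\varepsilon}{4n}B_x^\circ. \tag{2}$$

For $x\in X$, therefore, $\operatorname{vol}B_x$ is at least a constant times $\varepsilon^n/v$. By fact 1), some $O(v\varepsilon^{-n}\log(1/\varepsilon))$ points meet all the sets $q_x+\frac12B_x$, $x\in X$. Fix one of these points, $q$, and let $X_q$ consist of the $x\in X$ with $q\in q_x+\frac12B_x$. It suffices to cover $X_q$ by $O(1)$ ellipsoids.

Put $\Delta(d)=U^*(q+d)+U^*(q-d)-2U^*(q)$ and $D=\{d:\Delta(d)\le2\varepsilon\}$. For every $x$,

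$$\Delta(d)=\Gamma(x,q+d)+\Gamma(x,q-d)-2\Gamma(x,q).$$

For $x\in X_q$ this identity has two consequences. First, $\frac12B_x\subset D$, so $E(x)\supset\frac{\varepsilon}{8n}D^\circ$ by (2). Second, $\Gamma(x,q+d)\le4\varepsilon$ for $d\in D$, so

$$-\varepsilon\le U^*(q+d)-U^*(q)-\langle x,d\rangle\le4\varepsilon.$$

It follows that $X_q-X_q\subset5\varepsilon D^\circ$. Hence $X_q$ is covered by $O(1)$ translates of the John ellipsoid of $\frac{\varepsilon}{8n}D^\circ$ with centers in $X_q$.

LEMMA 4. *Let $N=\varepsilon^{-nc/(n+c)}$. There are $O(N\log(1/\varepsilon))$ sections, independent of $F$, such that the members of $\mathcal D$ agreeing with $F$ on them have an $O(\varepsilon)$-net of cardinality $\exp O(N\log^2(1/\varepsilon))$.*

Proof. Let $\pi$ be the projection of $R^n$ onto $\Omega$. If $u$ is convex and 1-Lipschitz, then $u\circ\pi+\sum_i(|x_i|+|x_i-1|)$ is convex. For smooth $u$ this follows by comparing the jumps of the derivatives across $x_i=0,1$, and the general case follows by approximation. Replacing $F$ by $F\circ\pi$, we may thus regard all our mappings as d.c. on $R^n$, with Lipschitz constants $O(1)$. Sections parallel to the axes remain available.

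Put $v=N\varepsilon^n$, so that $v^{-c/n}=N$. For each choice of $c$ coordinates, take a point set in $[-1,2]^c$ as in fact 1), and query the flats lying over its points. By fact 2), $O(N\log(1/\varepsilon))$ such flats meet every convex subset of $[-1,2]^n$ of volume at least $\kappa v$, where $\kappa$ is a small constant.

Fix $F^0\in\mathcal D$ consistent with the answers. Let $F'$ be any other consistent member, and put $G=F'-F^0$. Then $G$ vanishes on the queried flats. Let $U$ be the sum of $|x|^2$ and all the convex parts of $F'$ and $F^0$. On each set $x+E(x)$, the mapping $G$ is within $O(\varepsilon)$ of an affine mapping with bounded coefficients.

Suppose that $x\in\Omega$ and $\operatorname{vol}E(x)>v$. Use coordinates in which the John ellipsoid of $x+E(x)$ is the unit ball. Take a regular simplex with center $x$ and circumradius $1/2$, and balls of radius $1/(4n)$ about its vertices. If $\kappa$ is small, each ball meets a queried flat. This gives $n+1$ zeros of $G$ in $x+E(x)$ whose convex hull contains $x$. Hence $|G(x)|=O(\varepsilon)$.

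By Lemma 3, the other points of $\Omega$ are covered by $O(N\log(1/\varepsilon))$ ellipsoids on which $G$ is affine up to $O(\varepsilon)$. For each of these, record its trace on a grid of mesh $\varepsilon$, and the coefficients of the affine mapping rounded to multiples of $\varepsilon$. Ellipsoids have finite Vapnik–Chervonenkis dimension, so each record has $\varepsilon^{-O(1)}$ possible values. The records determine $G$ within $O(\varepsilon)$ on the grid, and hence on $\Omega$. One $F'$ for each list of records that occurs gives the net.

THEOREM 1. *Under (I) and (II), problem (P) is solved deterministically with*

$$O\big(\min\{\varepsilon^{-(c-1)},\ \varepsilon^{-nc/(n+c)}\log^2(1/\varepsilon)\}\big)$$

*sections. For $k=0$, $O(\varepsilon^{-n/2})$ evaluations suffice.*

Proof. Since $F$ is Lipschitz, a cut across a side of length $\ell$ in Algorithm B needs $O((1+\ell/\varepsilon)^{c-1})$ parallel sections. The lengths decrease geometrically, which gives the first bound. The second follows from Lemmas 4 and 1, after dividing $\varepsilon$ by a constant. The last follows from fact 3) and Lemma 1.

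Remark 2. Algorithm A handles an exponentially large family. For $k=0$ the arithmetic can be made polynomial in $1/\varepsilon$, with $O(\varepsilon^{-n/2}\log^2(1/\varepsilon))$ evaluations, by the weighting device of [8].

By Lemma 3 with $v$ of order $\varepsilon^{n/2}$, the grid is covered by $O(\varepsilon^{-n/2}\log(1/\varepsilon))$ records that describe $F$ within $C\varepsilon$ in each coordinate. Give every possible record weight 1. At each grid point, predict the weighted coordinatewise median of the records containing it, projected onto $\Omega$. Interpolate over a triangulation of the grid, find a fixed point, and evaluate $F$ at the vertices of its simplex.

If all these predictions are correct within $C\varepsilon$, the point has residual $O(\varepsilon)$. Otherwise take a faulty vertex. Among the records containing it, delete those that err there by more than $C\varepsilon$ and double the weights of the others. The total weight does not grow, and one of the covering records is doubled. Each of them can be doubled only $O(\log(1/\varepsilon))$ times.

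## 5. OPTIMALITY

As in [11], we hide the fixed point at the end of a long tube. Our tube runs through a hierarchy of cubes in random order. Its long pieces are thin, and therefore hard to hit. Its many short pieces are thicker, which keeps the convex parts Lipschitz.

Fix a large integer $a$ and a number $\gamma>1$, later chosen as a function of $a$. Constants in $O_a(\cdot)$ may depend on $a$ and $\gamma$, while those in $O(\cdot)$ do not. Put

$$b=a^n,\qquad M=4na\lceil a^{k/c}\rceil,\qquad\text{so that}\quad b\le M^c\le(8n)^cb.$$

Divide $\Omega$ into $b$ *compartments* of side $1/a$, and also into cells of side $1/M$.

LEMMA 5. *One can choose a cell in the concentric half-size cube of each compartment so that every $k$-flat meets at most $\Lambda=O(\log a)$ of the chosen cells.*

Proof. Choose the cells independently and uniformly. The $O(1/M)$-neighbourhood of a flat has volume $O(M^{-c})$ in $\Omega$, so on average it contains $O(bM^{-c})=O(1)$ chosen cells. It contains more than $\Lambda$ with probability at most $(O(1)/\Lambda)^\Lambda$. A union bound over a $1/M$-net of flats, which has $a^{O(1)}$ members, completes the proof.

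**The path.** Call the chosen cells the *children* of $\Omega$, and repeat the same pattern inside each child. At level $j$ there are $b^j$ cubes of side $s_j=M^{-j}$, and a flat meets at most $\Lambda^j$ of them.

Given a small $\delta_0$, put $\delta_j=\delta_0\gamma^j$. Stop at the last level $J$ with $\delta_J\le\theta s_J$, where $\theta>0$ is sufficiently small in terms of $a$ and $\gamma$. Thus $(\gamma M)^J$ is of order $1/\delta_0$. The cubes of level $J$ are the *leaves*.

Each cube has two *gates*, an entrance and an exit. The gates of an $i$-th child carry the numbers $2i-1,2i$, and those of $\Omega$ carry the numbers $1,2$. If a cube of level $j$ has lowest corner $y$, then its gate with number $m$ is uniformly distributed in

$$y+\frac{s_{j+1}}{4b+1}[2m-1,2m]^n.$$

All gates are independent, except that the entrance of $\Omega$ is fixed at the center of its box.

Order the children of each cube uniformly at random, independently of everything else. List the gates recursively: the entrance of a cube, then the lists of its children in their order, then its exit.

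Join consecutive gates $z,z'$ by the *route* that changes coordinates $1,\dots,n$ in turn from those of $z$ to those of $z'$. The route *belongs* to the smallest cube of the hierarchy containing both gates. Finally, prolong the path backwards from the entrance of $\Omega$, parallel to the $n$-th axis, down to $x_n=-2$. This initial segment is counted with $\Omega$.

Put $\sigma=s_{J+1}/(4b+1)$. Every route is at distance at least $\sigma$ from the boundary of its cube.

LEMMA 6. *Consecutive segments of the path are perpendicular, and all segments have length at least $\sigma$. For $n\ge3$, nonconsecutive segments are at distance at least $\sigma$. For $n=2$, they are either that far apart or cross at right angles, at distance at least $\sigma$ from their ends.*

Proof. Disjoint cubes of the hierarchy are more than $\sigma$ apart, so we need only consider routes belonging to nested or equal cubes.

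Two distinct gates of such routes differ by at least $\sigma$ in every coordinate. Indeed, if they have the same level, they have different numbers. If their levels are $j<j'$, then the $(j+1)$-st base $M$ digit of each coordinate is zero for the first gate and nonzero for the second, and the first gate is at least $\sigma$ from the ends of its digit interval.

A segment has $n-1$ constant coordinates, each inherited from a gate. Let $n\ge3$. Then any two segments have a common constant coordinate. This settles the case of routes with no common gate. Segments $i$ and $l>i+1$ of one route differ in coordinate $i+1$. Consider segment $i$ of one route and segment $l$ of the next. They inherit all their common constant coordinates from the same gate only if $l<m<i$ for all $m\notin\{i,l\}$. This forces $i=n$ and $l=1$, so they are consecutive. The initial segment behaves as segment $n$ of a preceding route.

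For $n=2$, each coordinate of a gate is the constant coordinate of at most one segment. Parallel segments are therefore $\sigma$ apart, and the assertion follows.

**The vector field.** Fix a unit vector $e$ and a smooth map $\psi:R^{n-1}\to S^{n-1}$ of degree $\pm1$ that equals $e$ for $|y|\ge1/2$. For each of the $2n$ coordinate directions fix a positively oriented normal frame. We define a smooth field $\Phi$ on $[-3,3]^n$ as follows.

1) Around a segment belonging to a cube of level $j$, put $\Phi=\psi(y/\delta_j)$, where $y$ denotes the normal coordinates in the fixed frame.

2) At a vertex, join the two tubes by an elbow. Round the corner, change the radius smoothly, and turn one frame into the other, which is possible because $SO(n-1)$ is connected. Use the same formula for $\Phi$. Up to translation and scaling there are finitely many elbows.

3) At the exit of $\Omega$, close the tube by a *cap* of size $O(\delta_0)$, in which $\Phi$ passes to $e$ by a smooth convex combination.

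4) For $-2\le x_n\le-1$, widen the initial tube into a funnel $\Phi=\psi(y/w(x_n))$. Here $w=1$ near $-2$, $w=\delta_0$ near $-1$, $w$ is of order $\delta_0+|x_n+1|$, and $w^{(i)}=O(w^{1-i})$.

5) Elsewhere in $[-2,2]^n$ put $\Phi=e$. Near the boundary of this cube, $\Phi$ is a fixed unit field of degree $\pm1$. Choose the sign so that this is the degree of $-x/|x|$. By Hopf's theorem, $\Phi$ extends to a fixed smooth unit field on the rest of $[-3,3]^n$, equal to $-x/|x|$ near the outer boundary.

For $n=2$, identify the plane with the complex numbers, take $e=1$, and multiply the two fields where tubes cross.

There is $R=O_a(1)$ such that everything attached to a route of level $j$ lies within $R\delta_j/2$ of it. We take $\theta$ so small that $R\delta_J<\sigma/4$. By Lemma 6 the definition is then consistent, and $|\Phi|=1$ outside the cap.

On the pieces of level $j$, the derivatives of order $i$ are $O_a(\delta_j^{-i})$, a crossing being counted with its thinner tube. In the funnel they are $O((\delta_0+|x-z_*|)^{-i})$, where $z_*$ is the point of the path with $x_n=-1$.

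Call a point *near* a route of level $j$ if it is within $R\delta_j$ of it. In a neighbourhood of any point, $\Phi$ is determined by the routes near that point.

LEMMA 7. *Put $N=\min\{\delta_0^{-(c-1)},b^J\}$. Suppose that an algorithm queries $T$ sections of the random field $\Phi$, and that one of them meets the cap with probability at least $2/3$. Then $N=O_a((36\Lambda)^{2J}T)$.*

Proof. We may suppose that the algorithm is deterministic and that $T\le N$. The numbers $b^j(s_j/\delta_j)^{c-1}$ form a geometric progression whose end terms are at least $N$. Hence

$$(\delta_j/s_j)^{c-1}\le b^j/N\qquad(0\le j\le J). \tag{3}$$

Deleting the routes that belong to leaves splits the path into *links*. A link rises from a leaf through the exits of successive ancestors, passes to the entrance of a sibling, and descends through entrances to a leaf. The exceptions are the first link, which only descends, and the last, which only rises and ends at the cap.

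To *open* a gate is to disclose the names and positions of all gates on its link, which thereby become open. At the start only the first link is open. Put $T_j=\sqrt{TN}/b^j$. When a flat $A$ is queried, we open both gates of every leaf met by $A$. We also declare a cube $Q$ of level $j<J$ *broken*, and open the gates of all its children, in either of two cases:

(a) more than $T_j$ queries have met $Q$;

(b) for two distinct gates $z,z'$ of $Q$ or of its children, both closed before this query, $A$ passes within $R\delta_j$ of the route that would lead from $z$ to $z'$, whether or not this route is on the path.

After these disclosures, both ends of every route of the path near a point of $A$ are open. So the answer is determined by the open links. If $A$ meets the cap, the last link is open.

*Broken cubes.* Let $Z_j$ be the final number of broken cubes of level $j$. Fix $Q,z,z'$ as in (b), and condition on all random choices except the positions of $z$ and $z'$. As long as both gates are closed, the queries follow a sequence that does not depend on these positions. Indeed, a test (b) involving either gate opens that gate if it succeeds.

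Each segment of the route from $z$ to $z'$ has $n-1$ independent constant coordinates. They are uniform on intervals whose lengths are of order $s_j$, with constants depending on $a$. The projection of a fixed flat along the segment has codimension at least $c-1$. Thus a fixed flat passes the test with probability $O_a((\delta_j/s_j)^{c-1})$.

Unless (a) occurs, only the first $T_j$ queries meeting $Q$ matter. At most $T\Lambda^j/T_j$ cubes of level $j$ satisfy (a). Summing over the $O_a(1)$ pairs in each cube and using (3), we obtain

$$E Z_j/b^j=O_a\big(\Lambda^J\sqrt{T/N}\big). \tag{4}$$

*Open links.* Process the gates named by our rules one at a time, in a fixed order. Call such a gate a *seed* if it is still closed when its turn comes. The number $S_i$ of seeds of level $i$ satisfies

$$S_0=0,\qquad S_i\le2bZ_{i-1}\quad(0<i<J),\qquad S_J\le2bZ_{J-1}+2T\Lambda^J.$$

Let $L_j$ be the number of links, opened after the start, that contain a gate of level $j$. Clearly $L_J\le\sum_iS_i$. We claim that for $j<J$,

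$$E L_j\le\sum_{i\le j}E S_i+\frac{18}{b}E L_{j+1}. \tag{5}$$

Condition on all gate positions. Regard the order of the children of $Q$ as a cyclic order on the children together with $Q$ itself. Each route belonging to $Q$ is one adjacency in this order. Our rules depend on the orders only through the open links. Therefore, at any moment, the orders are independent and uniform subject to the adjacencies disclosed.

Links with seeds of level at most $j$ give the first term of (5). Disclose any other link by climbing from its seed. It contains a gate of level $j$ only if it reaches a gate of the seed's ancestor of level $j+1$, and goes on to a gate of the parent $Q$ of that cube.

If fewer than $b/2$ adjacencies of $Q$ are known, this last step has probability at most $2/b$, because the unknown neighbour is uniform over at least $b/2$ fragments of the cyclic order. There are at most $L_{j+1}$ such trials.

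A link has at most two routes belonging to cubes of level $j$. Allowing for the first link, at most $2L_{j+1}/(b/2-1)\le8L_{j+1}/b$ cubes of that level ever have $b/2$ known adjacencies. Each of them has two gates. This proves (5).

Iterating (5), with $b\ge36$, and then using (4), we find

$$\frac23\le E L_0\le2\sum_i\Big(\frac{18}b\Big)^iE S_i\le4\cdot18^J\Big(\frac{T\Lambda^J}{b^J}+\sum_{j<J}\frac{E Z_j}{b^j}\Big)=O_a\big(J(18\Lambda)^J\sqrt{T/N}\big).$$

Since $J\le2^J$, the Lemma follows.

LEMMA 8. *Let $\delta_0=\varepsilon$ and $\gamma=Ka$, where $K$ is sufficiently large in terms of $n$. There is a function $u$ on $[-3,3]^n$, with Lipschitz constant $O_a(1)$, such that all the functions $u\pm\varepsilon\Phi_i$ are convex.*

Proof. Put $g_j=\gamma^{-j}=\varepsilon/\delta_j$. For a point or a line $Y$, let

$$\rho_{Y,t}(x)=\sqrt{t^2+\operatorname{dist}(x,Y)^2}.$$

This function is convex and 1-Lipschitz. Its Hessian is at least $t^2\rho_{Y,t}^{-3}$ times the orthogonal projection onto the directions normal to $Y$.

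Let $Q$ be a cube of level $j\ge1$ with center $z_Q$. Its compartment has side $d=s_{j-1}/a$. Take a cutoff $\chi_Q$ that equals 1 within $d/8$ of $z_Q$, and hence on $Q$, and vanishes beyond $d/4$. For $Q=\Omega$ take $\chi_Q=1$.

The function $g_j\chi_Q\rho_{z_Q,s_j}$ has Hessian at least $\kappa g_j/s_j$ on $Q$, where $\kappa=\kappa(n)>0$. For $j\ge1$ it is supported in the compartment of $Q$. There its Hessian is at least $-O(g_ja/s_{j-1})$, and so at least $-\kappa g_{j-1}/(2s_{j-1})$ if $K$ is large. Compartments of one level do not overlap. The sum $u_0$ of these functions over all cubes therefore satisfies

$$D^2u_0(x)\succeq\frac\kappa2\sum_{Q\ni x}\frac{g_{j(Q)}}{s_{j(Q)}}\,I,\qquad|\nabla u_0|=O(1), \tag{6}$$

where $j(Q)$ is the level of $Q$.

Let $u_1$ be the sum of the functions $g_j\chi_Q\rho_{Y,\delta_j}$, where $Y$ runs over the endpoints and supporting lines of the segments belonging to $Q$, and $Q$ runs over all cubes. At each point $O_a(1)$ terms of each level are nonzero, so $|\nabla u_1|=O_a(1)$.

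A term of level $j$ can fail to be convex only in the parent of $Q$, and there its Hessian is at least $-O_a(g_{j-1}/s_{j-1})$. By (6), a multiple $O_a(1)$ of $u_0$ compensates all these negative parts.

On the tube, elbow or cap attached to $Y$, the corresponding term has Hessian of order at least $g_j/\delta_j=\varepsilon/\delta_j^2$ in the directions normal to $Y$. On a straight tube $\Phi$ depends only on these directions. At a vertex they are all the directions. At a planar crossing, the mixed derivative is dominated by the two transverse terms together. Hence a multiple of the compensated $u_1$ dominates $\pm\varepsilon D^2\Phi_i$ on all these pieces.

For the funnel we add a multiple of

$$\sum_t\frac\varepsilon t\,\rho_{z_*,t},\qquad t=\varepsilon,2\varepsilon,4\varepsilon,\dots,\quad t\le10\sqrt n. \tag{7}$$

This function is convex and 2-Lipschitz, and its Hessian is at least a constant times $\varepsilon(\varepsilon+|x-z_*|)^{-2}$. A multiple of $|x|^2$ takes care of the outer shell.

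THEOREM 2. *Under (I)–(III), for every $\eta>0$ and all sufficiently small $\varepsilon$, each randomized algorithm for (P) needs at least $\varepsilon^{-\alpha+\eta}$ sections, where $\alpha$ is given by (1). This remains true if $F$ is smooth and the answers include all its derivatives.*

Proof. With $\Phi$ and $u$ as in Lemma 8, put $F(x)=x+\lambda\varepsilon\Phi(x)$, where $\lambda>0$ is small in terms of $a$. Then $F$ maps $[-3,3]^n$ into itself, and

$$F_i=(x_i/2+\lambda u+\lambda\varepsilon\Phi_i)-(\lambda u-x_i/2)$$

is a difference of convex 1-Lipschitz functions. A homothety carries $F$ into $\mathcal D$.

Every point with residual below $\lambda\varepsilon$ lies in the cap. We let the algorithm make one more query, through its output, and apply Lemma 7. Derivatives give no additional information in that proof, since the open links determine $\Phi$ in a neighbourhood of the queried flat.

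Now $(\gamma M)^J$ is of order $1/\varepsilon$, and as $a\to\infty$,

$$\frac{\log b}{\log(\gamma M)}\to\frac{nc}{n+c},\qquad\frac{\log(36\Lambda)}{\log(\gamma M)}\to0.$$

It remains to fix $a$ large in terms of $\eta$ and to rescale $\varepsilon$ by a constant.

## 6. APPLICATION TO SOBOLEV MAPPINGS

Replace (I) by the following assumption.

(I′) $F:\Omega\to\Omega$ is continuous and $\|F-\mathrm{id}\|_{W^r_p}\le1$, where $r$ is a positive integer, $1\le p<\infty$ and $rp>n$.

Constants may now depend on $r$ and $p$. We use a standard interpolation estimate. On a cube $Q\subset R^d$ of side $h$, with $rp>d$, tensor polynomial interpolation of $G$ at $(r+1)^d$ equally spaced nodes has uniform error at most

$$Ch^{r-d/p}\|D^rG\|_{L_p(Q)}. \tag{8}$$

THEOREM 3. *Under (I′), (II) and (III), the randomized complexity of (P) is $\varepsilon^{-\beta+o(1)}$, where*

$$\beta=\min\Big\{\frac{c}{r-k/p},\ \frac{c-1}{r-(n-1)/p}\Big\}.$$

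*The first of these two exponents is attained deterministically.*

Proof. *First upper bound.* Take a dyadic number $\delta$ of order $\varepsilon^{p/(rp-k)}$. Query the $O(\delta^{-c})$ flats lying over a grid of mesh $\delta/r$ in the first $c$ coordinates. Let $G$ be the difference between an arbitrary consistent mapping and a fixed one.

We subdivide in the manner of Birman and Solomyak [2]. Call a dyadic cube of side $h\le\delta$ *active* if (8), with $d=n$, exceeds $\varepsilon$. There are $O(h^{rp-n}\varepsilon^{-p})$ active cubes of side $h$, hence $O(\delta^{-c})$ in all, and their sides are at least $\varepsilon^{O(1)}$.

On an inactive cube of side $\delta$ we have $|G|\le\varepsilon$, since $G$ vanishes at the nodes. So $G$ is determined within $O(\varepsilon)$ by the list of active cubes and by its rounded nodal values on their dyadic children. This takes $O(\delta^{-c}\log(1/\varepsilon))$ bits, and Lemma 1 applies.

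*Second upper bound.* In Algorithm B, place each cut uniformly in the middle third of the side, whose length we call $\ell$. By Fubini's theorem and Markov's inequality, with probability at least $2/3$ the restriction of $F-\mathrm{id}$ to every cutting hyperplane has $p$-th power of its $W^r_p$ norm bounded by $O(\ell^{-1}\log(1/\varepsilon))$.

By (8) with $d=n-1$, it then suffices to interpolate with a mesh $h$ for which $h^{rp-n+1}$ is a small multiple of $\varepsilon^p\ell/\log(1/\varepsilon)$. This takes $O((1+\ell/h)^{c-1})$ sections. Since $rp>n$, this number is largest for $\ell=1$. Lemma 2 gives the second exponent.

*Lower bound.* In Section 5 take

$$\delta_0=\varepsilon^{p/(rp-n+1)},\qquad\gamma=M^{(c-1)/(rp-n+1)}.$$

Since $b\le M^c$, the pieces of level $j$ contribute $O_a(b^js_j\delta_j^{n-1-rp})=O_a(\varepsilon^{-p})$ to $\|\Phi\|^p_{W^r_p}$. The funnel contributes $O(\delta_0^{n-rp})$, which is smaller. For small $\lambda$, the mapping $x+\lambda\varepsilon\Phi(x)/\log(1/\varepsilon)$ therefore satisfies (I′) after a homothety.

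Here $M^J$ is of order $\varepsilon^{-p/(rp-k)}$, and $b^J\ge M^{cJ}(8n)^{-cJ}$. Lemma 7, with $a$ large, gives $\varepsilon^{-\beta+\eta}$ for any $\eta>0$.

For point evaluations the two exponents coincide at $rp=n(n-1)$. Below this threshold Algorithm A has the optimal exponent $n/r$. Above it, randomized bisection has the optimal exponent.

## 7. COMPARISON WITH GLOBAL OPTIMIZATION

Return to the class $\mathcal D$. The approach of [16] uses $F$ only through its residual. The first proposition shows what is lost in this way.

PROPOSITION 1. *If each query returns only the restriction of $|F(x)-x|$ to a $k$-flat, then any randomized algorithm for (P) on $\mathcal D$ needs at least a constant times $\varepsilon^{-c}$ queries.*

Proof. Fix a smooth field $\varphi(y)=h(|y|)y/|y|$ with $0\le h(t)\le2t$ and $h(t)=1$ for $t\ge1$. For $z\in\Omega$ put $F(x)=x-\lambda\varepsilon\varphi((x-z)/\varepsilon)$. For small $\lambda$ this mapping moves points towards $z$, and it belongs to $\mathcal D$ by (7) with $z_*=z$.

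Its residual equals $\lambda\varepsilon$ outside the ball of radius $\varepsilon$ about $z$. Until a query meets that ball, the answers do not depend on $z$. For uniformly distributed $z$, a fixed flat meets the ball with probability $O(\varepsilon^c)$, and the same bound holds for a fixed output point. Take the tolerance $\lambda\varepsilon/2$.

The second proposition, together with Theorem 2, shows that knowing the convex parts strictly lowers the exponent.

PROPOSITION 2. *If values and subgradients of the $u_i,v_i$ are available, then (P) is solved with $O(\varepsilon^{-(n-1)/2}\log^2(1/\varepsilon))$ point evaluations.*

Proof. By Lemma 2 it suffices to approximate a convex 1-Lipschitz function $u$ on an $(n-1)$-dimensional box with $O(\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$ evaluations. We follow Dudley's construction [7].

For each $z$ in a $\sqrt\varepsilon$-net of the unit neighbourhood of the box, minimize $u+|\cdot-z|^2/2$ within $\varepsilon$ by the center of gravity method. This takes $O(\log(1/\varepsilon))$ evaluations. Let $l\le u$ be the maximum of all supporting functions obtained. The method would have received the same answers from $l$, so the minima for $l$ and $u$ differ by at most $\varepsilon$.

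Given $x$, take $q\in\partial u(x)$ with $|q|\le1$, and a net point $z$ within $\sqrt\varepsilon$ of $x+q$. The subgradient inequality shows that the minimum for $u$ is at least $u(x)+|x-z|^2/2-\varepsilon/2$. Hence $l(x)\ge u(x)-3\varepsilon/2$.

The study of (P) by point evaluations of Lipschitz mappings, with Lipschitz constant greater than one, goes back to Hirsch, Papadimitriou and Vavasis [11]. Chen and Deng [4] found the deterministic order $\varepsilon^{-(n-1)}$, and Chen and Teng [5] showed that randomization does not change the exponent. For global d.c. minimization, cutting plane bounds of order $\varepsilon^{-n/2}$ are available when a decomposition is given; see [15] for a recent account. Local minimization without a decomposition is treated in [14]. Families of flats meeting all convex bodies of a given volume, as in Lemma 4, are studied in [9]. We know of no earlier bound for (P) on $\mathcal D$ better than the Lipschitz one.

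Theorems 1–3 determine exponents and leave factors $\varepsilon^{o(1)}$ undecided. They also leave open whether a deterministic algorithm can attain the second exponent of Theorem 3.

## REFERENCES

[1] R. Arya, S. Arya, G.D. da Fonseca and D.M. Mount, *Optimal Bound on the Combinatorial Complexity of Approximating Polytopes*, ACM Transactions on Algorithms, 18 (2022).

[2] M.Sh. Birman and M.Z. Solomyak, *Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$*, Matematicheskii Sbornik, 73 (1967), 331–355.

[3] E.M. Bronshtein, *ε-Entropy of Convex Sets and Functions*, Siberian Mathematical Journal, 17 (1976), 393–398.

[4] X. Chen and X. Deng, *Matching Algorithmic Bounds for Finding a Brouwer Fixed Point*, Journal of the ACM, 55 (2008).

[5] X. Chen and S.-H. Teng, *Paths Beyond Local Search: A Nearly Tight Bound for Randomized Fixed-Point Computation*, arXiv:cs/0702088 (2007).

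[6] X. Chen, Y. Li and M. Yannakakis, *Computing a Fixed Point of Contraction Maps in Polynomial Queries*, arXiv:2403.19911 (2024).

[7] R.M. Dudley, *Metric Entropy of Some Classes of Sets with Differentiable Boundaries*, Journal of Approximation Theory, 10 (1974), 227–236.

[8] Y. Freund, R.E. Schapire, Y. Singer and M.K. Warmuth, *Using and Combining Predictors That Specialize*, Proceedings of the 29th ACM Symposium on Theory of Computing (1997), 334–343.

[9] S. Har-Peled and M. Jones, *A Note on Stabbing Convex Bodies with Points, Lines, and Flats*, Discrete and Computational Geometry, 69 (2023).

[10] D. Haussler and E. Welzl, *ε-Nets and Simplex Range Queries*, Discrete and Computational Geometry, 2 (1987), 127–151.

[11] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, *Exponential Lower Bounds for Finding Brouwer Fixed Points*, Journal of Complexity, 5 (1989), 379–416.

[12] I. Komargodski, M. Naor and E. Yogev, *White-Box vs. Black-Box Complexity of Search Problems: Ramsey and Graph Property Testing*, Journal of the ACM, 66 (2019).

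[13] N. Littlestone, *Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm*, Machine Learning, 2 (1988), 285–318.

[14] S. Kong and A.S. Lewis, *The Cost of Nonconvexity in Deterministic Nonsmooth Optimization*, arXiv:2210.00652 (2022).

[15] F.M. Pirani, *DC Decompositions and Cutting-Plane Approximation: Geometry and Complexity*, arXiv:2609.28319 (2026).

[16] H. Tuy, *An Implicit Space Covering Method with Applications to Fixed Point and Global Optimization Problems*, Acta Mathematica Vietnamica, 12 (1987), No. 2.
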